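# The pointwise price of enforcing $k$-monotonicity: Sharp logarithmic and iterated logarithmic bounds for two stage estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies two stage estimation of a $k$-monotone Hölder regression function on $[0,1]$, with Gaussian noise and a quasi-uniform design. The first stage is only known to attain the optimal pointwise rate $\psi_n$ in $p$th moment, with a sufficiently large fixed constant. The second stage sees only the first stage estimate and must return a $k$-monotone function. For $1\le s\le p<\infty$, we determine the smallest $s$th moment pointwise risk that a second stage can guarantee uniformly over first stages, true functions, and points. Its order is $\psi_n(\log n)^{1/p}$ if $k=1$ or $s=p$, and $\psi_n(\log\log n)^{1/p}$ if $k\ge2$ and $s<p$. The spline projection of Lebair and Shen has worst case risk of order $\psi_n(\log n)^{1/p}$ in every case. Hence their theorem that the projection inherits the pointwise rate of an arbitrary first stage does not hold as stated, and no other second stage inherits this rate uniformly in the point.

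**MSC 2020 subject classifications:** Primary 62G08; secondary 62G20, 41A15.

**Keywords and phrases:** B-splines, $k$-monotone estimation, lower bounds, pointwise risk, shape-enforcing operators.

## 1. Introduction

A function is $k$-monotone if its divided differences of order $k$ are nonnegative; the cases $k=1$ and $k=2$ give the increasing and the convex functions. A convenient way to estimate such a function is to compute a good unconstrained estimator and then correct its shape. The appeal of this approach is that the correction should work with any good first stage. We determine how far this is possible under the pointwise risk.

### 1.1. Literature review and motivation

For global losses, shape correction is known to be harmless. Rearrangement and isotonic projection do not increase $L_p$-errors [6], and the greatest convex minorant does not increase the sup-norm error [5]. Under strict monotonicity and an equicontinuity condition on the first stage, isotonic projection is even asymptotically negligible [17].

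Lebair and Shen [12] treat every $k$ by projecting the first stage onto a cone of $k$-monotone splines. From Shadrin's theorem [16] they deduce that this projection is uniformly Lipschitz in the sup-norm, so that it preserves the optimal sup-norm rate. They also state, in [12, Theorem 4.2], that it preserves the optimal pointwise rate of any first stage. However, display (31) of their proof bounds the first stage errors, conditionally on certain data dependent weights, by their unconditional moments. We show that this step cannot be repaired, and we find the best statement that can replace the theorem.

The closest lower bounds that we know come from computer science. Local monotonicity reconstruction [1, 15] asks how many values of a function must be read to compute one value of a monotone correction; lower bounds on this number are given in [2, 3]. A constant factor barrier for black-box monotone correction is discussed in [11]. In statistics, constant factor increases of risk caused by projection are also known [8]. We are not aware of an earlier lower bound on pointwise risk that applies to every correction.

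### 1.2. Challenges in pointwise shape correction

A pointwise moment bound allows the first stage to make a large error somewhere in every sample, provided that no single location is affected often. The shape constraint can carry errors from many locations to one point. A lower bound must show that this happens for every correction, including those that read the whole estimate and try to recognize corrupted regions.

The upper bound faces the opposite problem. The projection is exposed to errors on about $\log n$ spatial scales. To reach an iterated logarithm, the error at a point must be controlled by only about $\log\log n$ first stage values. Their locations depend on the unknown function, and selecting them from the first stage can select exactly its bad values.

### 1.3. Contributions

Let $\psi_n=n^{-r/(2r+1)}$, where $r\in(k-1,k]$ is the Hölder exponent. Under assumptions (A.1)–(A.4) below, our results are as follows.

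(1) The worst case pointwise risk of the projection in [12] has exact order $\psi_n(\log n)^{1/p}$. This loss occurs at the zero function and the point $0$, with probability tending to one (cf. Theorems 4.1 and 4.3).

(2) In the worst case over first stages, functions, and points, every correction loses $(\log n)^{1/p}$ in $p$th moment. With probability bounded away from zero, it loses $(\log n)^{1/p}$ when $k=1$ and $(\log\log n)^{1/p}$ when $k\ge2$ (cf. Theorems 4.4 and 4.5).

(3) For $k\ge2$ and $s<p$, we construct a correction that loses only $(\log\log n)^{1/p}$ in $s$th moment (cf. Theorem 4.2). All these orders are therefore sharp, and in lower moments monotonicity is more expensive to enforce than convexity.

These losses are the price of working with an arbitrary first stage. They are not lower bounds for estimators that use the data directly. Indeed, we show that a particular first stage gives a $k$-monotone estimator with pointwise risk $O(\psi_n)$. The sup-norm results of [12] are unaffected, and we give a new proof of its $L_p$-risk bound.

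### 1.4. Organization and notation

Section 2 introduces the problem and the spline projection. Section 3 constructs the new correction and states its local error property. Section 4 proves the risk bounds. Conclusions are given in Section 5, and two technical proofs in Section 6.

*Notation.* For a random variable $\xi$, let $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. For a function $g$ and an interval $I$, let $\|g\|_I=\sup_I|g|$, and let $|I|$ be the length of $I$. We write $g[z_0,\dots,z_k]$ for a divided difference and $\psi$ for $\psi_n$. Positive constants $c,C$ depend only on $k,r,L,\sigma,p,s$ and the constants in (A.1)–(A.4). All statements are for sufficiently large $n$.

## 2. Two stage estimation and the spline projection

### 2.1. Two stage $k$-monotone estimation

Fix $k\in\mathbb N$, $r\in(k-1,k]$, $L>0$, and $1\le s\le p<\infty$. Let $H_L^r$ consist of the functions on $[0,1]$ satisfying
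$$|f^{(k-1)}(x)-f^{(k-1)}(x')|\le L|x-x'|^{r-k+1},$$
and let $\mathcal F$ be the set of its $k$-monotone members. In particular, $f\in\mathcal F$ if $f^{(k-1)}$ is absolutely continuous and $0\le f^{(k)}\le L$. We assume:

- **(A.1)** The design $0=x_0<\dots<x_n=1$ satisfies $c_1/n\le x_i-x_{i-1}\le c_2/n$.
- **(A.2)** The samples are $y_i=f(x_i)+\sigma\varepsilon_i$, where $\sigma>0$ and the $\varepsilon_i$ are independent standard normal variables.

We use a standard linear estimator for reference. Divide $[0,1]$ into $\lceil n^{1/(2r+1)}\rceil$ equal blocks, and fit a polynomial of degree less than $k$ on each block by least squares, omitting $y_0$. Write the result as $Sy=Sf+Z$. The centered Gaussian process $Z$ depends only on $\varepsilon_1,\dots,\varepsilon_n$.

Each block has of order $\psi^{-2}$ design points and a uniformly well conditioned rescaled Gram matrix. Hence $\|Sf-f\|_\infty\le C\psi$ on $H_L^r$, and the suprema $\zeta_i$ of $|Z|$ over the blocks are independent with $\|\zeta_i\|_m\le C_m\psi$ for every $m\ge1$. Fix $c_0$ such that $\|Sy(x)-f(x)\|_p\le c_0\psi$ for all $x$ and all $f\in H_L^r$.

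- **(A.3)** The first stage belongs to the class $\mathcal E_p$ of estimators $\hat g$ with
$$\sup_{f\in H_L^r}\ \sup_{x\in[0,1]}\|\hat g(x)-f(x)\|_p\le c_*\psi, \tag{1}$$
where $c_*\ge 2c_0+1$ is fixed.

Condition (1) is the hypothesis of [12, Theorem 4.2].

A *correction* is a map $T$ from functions on $[0,1]$ to $k$-monotone functions, such that the values $T\hat g(x)$ are random variables. It may depend on $n$, the design, all the fixed parameters, and an independent random seed. Its risk is
$$R_n(T)=\sup_{\hat g\in\mathcal E_p}\ \sup_{f\in\mathcal F}\ \sup_{x\in[0,1]}\|T\hat g(x)-f(x)\|_s .$$

### 2.2. The spline projection

Let $q=\min\{r,r-k+3\}$ and $K=\lceil n^{r/(q(2r+1))}\rceil$. Then $K/n\to0$ and $\log K\asymp\log n$.

- **(A.4)** The knots $0=t_0<\dots<t_K=1$ satisfy $c_3/K\le t_j-t_{j-1}\le c_4/K$.

Put $w_i=x_{i+1}-x_i$ for $i<n$, $w_n=0$, and $\langle u,v\rangle_n=\sum_iw_iu(x_i)v(x_i)$. The correction in [12] is the projection $\Pi$, for this inner product, onto the cone of $k$-monotone splines of order $k$ with knots $(t_j)$.

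For a subset $V$ of the knots containing $0$ and $1$, let $P_V$ be the linear projection onto all splines of order $k$ with knots $V$. Let $B_a$ be the B-splines of this space and $\kappa_a$ the lengths of their supports. Set $D=\operatorname{diag}(\kappa_a)$ and $\Gamma=(\langle B_a,B_b\rangle_n)$. We use three facts from [12], none of which depends on its Theorem 4.2.

(i) For each $f\in\mathcal F$, the cone contains a spline $f_B$ with $\|f_B-f\|_\infty\le CK^{-q}\le C\psi$ [12, Lemma 4.1].

(ii) Uniformly in $V$, we have $\|\Gamma^{-1}D\|_\infty\le C$ [12, Corollary 7.1 and (53)].

(iii) The map $\Pi$ is continuous and piecewise linear in the values $g(x_i)$. Moreover, $\Pi g=P_Vg$, where the interior knots of $V$ are those at which $(\Pi g)^{(k-1)}$ jumps [12, (21)–(23)].

Let $g_\theta=g_0+\theta(g_1-g_0)$, and let $V(\theta)$ be the knot set associated with $g_\theta$ in (iii). This set is piecewise constant in $\theta$, so
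$$\Pi g_\theta-\Pi g_0=\int_0^\theta P_{V(\vartheta)}(g_1-g_0)\,d\vartheta. \tag{2}$$

### 2.3. Kernel properties

Write
$$P_Vg(x)=\sum_iw_iG_V(x,x_i)g(x_i),\qquad G_V(x,y)=\sum_{a,b}B_a(x)(\Gamma^{-1})_{ab}B_b(y).$$
Let $E_1,E_2,\dots$ be the knot intervals of $V$, taken half open except for the last. The next lemma is a discrete version of an estimate of Passenbrunner and Shadrin [13]. It is proved in Section 6.2.

**Lemma 2.1.** *There is $\rho\in(0,1)$ such that, uniformly in $n$ and $V$,*
$$|G_V(x,y)|\le C\rho^{|l-l'|}/|E_{l,l'}|,\qquad x\in E_l,\ y\in E_{l'},$$
*where $E_{l,l'}$ is the convex hull of $E_l\cup E_{l'}$.*

Since $K/n\to0$, the total weight of the design points in $E_{l,l'}$ is at most $C|E_{l,l'}|$. Hence, for $x\in E_l$,
$$|G_V(x,y)|\le\frac{C}{|x-y|+1/K},\qquad \sum_{x_i\in E_{l'}}w_i|G_V(x,x_i)|\le C\rho^{|l-l'|}. \tag{3}$$

**Lemma 2.2.** *For every $x\in[0,1]$, $\ \big\|\max_V|P_VZ(x)|\big\|_p\le C\psi$.*

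*Proof.* Let $\bar\zeta_j$ be the mean of the $\zeta_i$ over the blocks within $2^j$ blocks of the one containing $x$. Here $j=0,1,\dots$, until all blocks are included. By Lemma 2.1,
$$\max_V|P_VZ(x)|\le C\max_j\bar\zeta_j\le C\psi+C\sum_j|\bar\zeta_j-\mathbb E\bar\zeta_j|.$$
The Marcinkiewicz–Zygmund inequality with exponent $\max\{p,2\}$ gives $\|\bar\zeta_j-\mathbb E\bar\zeta_j\|_p\le C\psi2^{-j/2}$. Summing proves the lemma. $\square$

## 3. Filtered two stage estimator and the local error property

Throughout this section, $k\ge2$ and $s<p$. The new correction filters the first stage and then applies $\Pi$.

### 3.1. Local deviation from polynomials

The *nodes* of an interval $I$ with endpoints $a<b$ are $z_i=a+i(b-a)/k$, $0\le i\le k$. Let
$$\Delta_Ig=\sum_{i=0}^k(-1)^{k-i}\binom ki g(z_i),$$
and let $\mathcal L_Ig$ be the polynomial of degree less than $k$ interpolating $g$ at $z_0,\dots,z_{k-1}$. For a given $f\in\mathcal F$, the measure $\mu=df^{(k-1)}$ is nonnegative and has no atoms. Define
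$$d(I)=\int_I\min(x-a,b-x)^{k-1}\,d\mu(x).$$
The following facts are of a type familiar in shape preserving approximation.

**Lemma 3.1.** *Let $f\in\mathcal F$.*

*(1) The quantities $d(I)$, $\Delta_If$, $\|f-\mathcal L_If\|_I$, and $\inf_{\deg v<k}\|f-v\|_I$ are comparable, with constants depending only on $k$.*

*(2) The function $d$ is continuous in the endpoints, and $d(I)\le L|I|^r$. Moreover, $\sum_jd(I_j)\le d(I)$ for nonoverlapping subintervals $I_j$ of $I$.*

*(3) If $N\ge1$ and $I'\subset I$ lies at distance at least $N|I'|$ from both endpoints of $I$, then $d(I')\le d(I)/N$.*

*Proof.* Taylor's formula at the midpoint shows that the infimum in (1) is at most $d(I)/(k-1)!$. Both $\Delta_If$ and $\|f-\mathcal L_If\|_I$ are at most a constant times this infimum, and the latter is at least the infimum.

By Peano's formula, $\Delta_If=(|I|/k)^k\int M\,d\mu$, where $M$ is the B-spline with knots $z_0,\dots,z_k$ and integral one. Since $M(x)\ge c\min(x-a,b-x)^{k-1}/|I|^k$, we obtain $\Delta_If\ge c\,d(I)$. This proves (1). Statements (2) and (3) follow from the definition of $d$, using $k-1\ge1$ for (3). $\square$

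### 3.2. Construction of the correction

Fix $C_1$, depending only on $k$, such that $\|f-\mathcal L_If\|_I\le C_1\Delta_If$ for all $f\in\mathcal F$ and all $I$. Given a function $g$, the *band* of an interval $W$ at a point $y\in W$ is
$$\big[\mathcal L_Wg(y)-C_1|\Delta_Wg|,\ \mathcal L_Wg(y)+C_1|\Delta_Wg|\big].$$
To *clip* a number to an interval is to replace it by the nearest point of that interval.

Consider finite sets $X_0\supset X_1\supset\dots\supset X_h\supset\{0,1\}$ in $[0,1]$. The set $X_i$ divides $[0,1]$ into *cells of level $i$*, closed on the left and open on the right, except that the last is closed. Let $W_i(y)$ be the cell of level $i$ containing $y$. The *filter* of $g$ along these sets is defined at $y$ as follows: start from $0$, and clip successively to the bands of $W_0(y),W_1(y),\dots,W_h(y)$.

This rule resembles the intersection of confidence intervals in [9]. To choose the sets, we borrow the random hierarchy of a skip list [14] and the random thresholds of replicable algorithms [10]. Set
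$$s'=\frac{s+p}2,\qquad \alpha=\frac1{p-s'},\qquad \lambda=\lceil\log_2n\rceil,\qquad N=\lceil\lambda^{\alpha p+2}\rceil,$$
$$N'=2(\lambda-1)N+2,\qquad h=\lceil\log_2(N'\lambda)\rceil\asymp\log\log n .$$

---

**Algorithm 1.** Construction of the filtered correction $T^\sharp g$

1. For each closed dyadic interval $Q$, draw a threshold $A_Q$ uniformly from $[N\psi,2N\psi]$. For each rational $z\in(0,1)$, draw a height $H_z\in\{0,1,\dots\}$ with $\mathbb P(H_z\ge i)=2^{-i}$. These independent variables form the seed.
2. Grow a dyadic tree from $[0,1]$, bisecting $Q$ exactly when $|Q|>2^{-\lambda}$ and $\Delta_Qg>A_Q$.
3. Cut each leaf $Q$ at distances $2^{-i}|Q|$, $1\le i\le\lambda$, from both endpoints. Keep the two end pieces, and divide each of the other $2(\lambda-1)$ parts into $N$ equal pieces. Each leaf now has $N'$ pieces. Let $X_0(g)$ be the set of all their endpoints.
4. For $1\le i\le h$, let $X_i(g)$ consist of $0$, $1$, and the points $z\in X_0(g)$ with $H_z\ge i$. Let $g^\sharp$ be the filter of $g$ along these sets.
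5. Let $g^\circ$ be the filter of $g$ along the uniform grids of meshes $2^{-\lambda},2^{-\lambda+1},\dots,1$. Obtain $\tilde g$ by clipping $g^\sharp$ pointwise to $[g^\circ-\psi\lambda^\alpha,\ g^\circ+\psi\lambda^\alpha]$.
6. Return $T^\sharp g=\Pi\tilde g$.

---

### 3.3. Local error property

Let $\bar\psi=\psi(\log\lambda)^{1/p}$. The filter turns pointwise moment bounds into uniform bounds on every interval where $f$ is close to a polynomial. The proof is postponed to Section 6.

**Theorem 3.1.** *Let $k\ge2$, $s<p$, $f\in\mathcal F$, and $\hat g\in\mathcal E_p$, and let $\tilde g$ be computed from $\hat g$. There is a constant $C_2$ such that, for every closed interval $I\subset[0,1]$ and every $\tau\ge C_2(d(I)+\psi)$,*
$$\mathbb P\big(\|\tilde g-f\|_I>\tau\big)\le C(\bar\psi/\tau)^{s'}.$$

## 4. Pointwise risks and the optimal convergence rate

Assumptions (A.1)–(A.4) are in force throughout this section.

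### 4.1. Upper bounds

**Theorem 4.1.** *Uniformly over $f\in\mathcal F$, $\hat g\in\mathcal E_p$, and $x\in[0,1]$:*

*(1) $\|\Pi\hat g(x)-f(x)\|_p\le C\psi(\log n)^{1/p}$;*

*(2) $\mathbb E\int_0^1|\Pi\hat g-f|^p\le C\psi^p$;*

*(3) $\|\Pi Sy(x)-f(x)\|_p\le C\psi$.*

*Proof.* Use (2) with $g_0=f_B$ and $g_1=\hat g$, noting that $\Pi f_B=f_B$. Put $e=\hat g-f_B$, so that $\|e(x_i)\|_p\le C\psi$. By (3) and Hölder's inequality,
$$|P_Ve(x)|^p\le C\sum_iw_i|G_V(x,x_i)|\,|e(x_i)|^p\le C\sum_i\frac{w_i|e(x_i)|^p}{|x-x_i|+1/K}.$$
The last expression does not depend on $V$, and its mean is at most $C\psi^p\log K$. This proves (1).

Lemma 2.1 gives $\int_0^1|G_V(x,y)|\,dx\le C$. The first inequality above therefore yields $\int_0^1|P_Ve|^p\le C\sum_iw_i|e(x_i)|^p$ for every $V$, which proves (2).

For (3), take $e=(Sf-f_B)+Z$. The first term contributes $O(\psi)$ by the kernel bounds (3), and Lemma 2.2 handles the second. $\square$

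Statement (2) recovers [12, Corollary 4.1], whose original proof used [12, Theorem 4.2].

**Theorem 4.2.** *If $k\ge2$ and $s<p$, then $R_n(T^\sharp)\le C\psi(\log\log n)^{1/p}$.*

*Proof.* Fix $f$, $\hat g$, $x$, and $\tau\ge C_3\bar\psi$, where $C_3$ is a large constant. Let $\gamma=\rho^{-1/2}>1$.

Moving to the right from $x$, divide $[x,1]$ into consecutive closed intervals with indices $m=0,1,\dots$ and deviations $d=\gamma^m\tau$. The last interval may have smaller deviation. Divide $[0,x]$ in the same way, moving to the left. By Lemma 3.1(2), this gives finitely many intervals. Call an interval *full* if its deviation equals the prescribed value. Define
$$\|v\|_*=\max_I\gamma^{-m(I)}\|v\|_I,$$
where $I$ ranges over these intervals and $m(I)$ is its index.

Suppose that $V$ has a knot in the interior of every full interval. Let $y\in E_l$ lie in an interval of index $m$, and let $x_i\in E_{l'}$ lie in one of index $m'$. If $m'>m$, at least $m'-m-1$ full intervals lie between these points. Thus $m'\le m+1+|l-l'|$ in all cases. Since $\gamma\rho<1$, (3) gives
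$$\|P_Vv\|_*\le C_4\|v\|_* . \tag{4}$$

By Lemma 3.1(1), there is $c_5>0$ such that $\|f-v\|_I\ge c_5d(I)$ for every polynomial $v$ of degree less than $k$. Hence, if a spline $u$ of order $k$ satisfies $\|u-f\|_*<c_5\tau$, then $u^{(k-1)}$ jumps in the interior of every full interval.

Put $\delta=c_5/(2+4C_4)$. For $C_3$ large, $\|f_B-f\|_*\le\delta\tau$. Consider the event $\|\tilde g-f\|_*\le\delta\tau$, and let $u_\theta=\Pi(f_B+\theta(\tilde g-f_B))$. Suppose that $\|u_\theta-f\|_*$ first reaches $c_5\tau$ at some $\theta_0\le1$. Then (4) applies to $V(\theta)$ for all $\theta<\theta_0$, and (2) gives
$$\|u_{\theta_0}-f\|_*\le\delta\tau+2C_4\delta\tau<c_5\tau,$$
a contradiction. On this event we therefore have $|T^\sharp\hat g(x)-f(x)|<c_5\tau$.

By Lemma 3.1(2), an interval of index $m$ can be cut into at most $2C_2/\delta+1$ parts of deviation at most $\delta\gamma^m\tau/(2C_2)$. For $C_3$ large, Theorem 3.1 applies to each part at level $\delta\gamma^m\tau$. Summing over the parts and over $m$, we obtain
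$$\mathbb P\big(|T^\sharp\hat g(x)-f(x)|\ge c_5\tau\big)\le C\sum_{m\ge0}\Big(\frac{\bar\psi}{\gamma^m\tau}\Big)^{s'}\le C(\bar\psi/\tau)^{s'}.$$
Since $s'>s$, integration in $\tau$ completes the proof. $\square$

Averaging $T^\sharp g$ over the seed gives a deterministic correction. By Jensen's inequality, it satisfies the same bound.

### 4.2. Lower bounds

We first show how to realize prescribed errors by a nonrandomized first stage.

**Lemma 4.1.** *Let $f_*\in\mathcal F$, let $g_1,\dots,g_J$ be functions, and let $\pi_j\ge0$ satisfy*
$$\sum_j\pi_j\le1,\qquad \sup_x\sum_j\pi_j|g_j(x)-f_*(x)|^p\le\psi^p/2. \tag{5}$$
*Put $g_0=f_*$. There is $\hat g\in\mathcal E_p$ that equals $g_\xi+Z$ when the true function is $f_*$. Here $\xi\in\{0,\dots,J\}$ is independent of $Z$, and $\mathbb P(\xi=j)\ge\pi_j/2$ for $j\ge1$. If $\sum_j\pi_j=1$, then $\xi\ne0$.*

*Proof.* The fractional part $U$ of $y_0/\sigma$ is independent of $Z$. Whatever the true function, its density on $[0,1)$ differs from $1$ by at most $2\sum_{m\ge1}e^{-2\pi^2m^2}<1/2$.

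Choose disjoint subintervals of $[0,1)$ of lengths $\pi_j$, covering $[0,1)$ if $\sum_j\pi_j=1$. Let $\xi=j$ if $U$ lies in the $j$th subinterval, and $\xi=0$ otherwise. Define $\hat g=Sy-Sf_*+g_\xi$. For any true function $f\in H_L^r$,
$$\hat g-f=(Sy-f)+(f_*-Sf_*)+(g_\xi-f_*).$$
At each point, the three terms have $p$-norms at most $c_0\psi$, $c_0\psi$, and $\psi$. Thus $\hat g\in\mathcal E_p$. $\square$

We also need an elementary inequality. Fix $z_i=\frac12+\frac i{2k}$ for $2\le i\le k$. If $0\le z_0<z_1\le1/4$ and $u$ is $k$-monotone, then
$$(-1)^ku(z_1)\le C_5\max_{i\ne1}|u(z_i)|, \tag{6}$$
where $C_5$ depends only on $k$. Indeed, let $v$ be the polynomial of degree less than $k$ interpolating $u$ at the $z_i$ with $i\ne1$. Then
$$u(z_1)-v(z_1)=u[z_0,\dots,z_k]\prod_{i\ne1}(z_1-z_i),$$
so $(-1)^ku(z_1)\le(-1)^kv(z_1)$. The interpolation points are uniformly separated, and (6) follows.

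The next theorem is a counterexample to [12, Theorem 4.2].

**Theorem 4.3.** *There are first stages $\hat g_n\in\mathcal E_p$ such that, when $f=0$,*
$$\mathbb P\big(|\Pi\hat g_n(0)|\ge c\psi(\log n)^{1/p}\big)\to1.$$

*Proof.* Let $\ell_j=2^{-j}\ell_0$, where $\ell_0\le1/12$ is a small constant. Let $J\asymp\log n$ be the largest index with $\ell_J\ge c_4/K$. Set
$$A=\psi(J/2)^{1/p},\qquad g_j=(-1)^kA\,\mathbf I_{(\ell_j/2,\ell_j]},\qquad \pi_j=1/J\quad(1\le j\le J).$$
The supports are disjoint, so (5) holds with $f_*=0$.

Fix $j$, put $u=\Pi g_j$, and choose a knot $t\in[2\ell_j,3\ell_j]$. Let $v(x)=(t-x)^{k-1}\mathbf I_{[0,t)}(x)$. The spline $(-1)^kv$ belongs to the cone, so the projection inequality gives
$$\langle(-1)^ku,v\rangle_n\ge\langle(-1)^kg_j,v\rangle_n\ge cA\ell_j^k.$$
As $\langle1,v\rangle_n\le C\ell_j^k$, there is $z_1\in[0,t)$ with $(-1)^ku(z_1)\ge cA$.

By (2) and (3), $|u|\le CA\ell_0$ on $[1/2,1]$. If $z_1>0$, apply (6) with $z_0=0$. For $\ell_0$ small, we conclude in either case that $|u(0)|\ge cA$.

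Finally, (2) gives $|\Pi(g_j+Z)(0)-u(0)|\le\max_V|P_VZ(0)|$, which is $O_{\mathbb P}(\psi)$ by Lemma 2.2. The estimator from Lemma 4.1 therefore has the required property. $\square$

We now turn to arbitrary corrections. The first construction uses errors of many different amplitudes.

**Theorem 4.4.** *For every $k$ and every correction $T$, there are $\hat g\in\mathcal E_p$, $f\in\mathcal F$, and $x\in[0,1]$ such that*
$$\|T\hat g(x)-f(x)\|_p\ge c\psi(\log n)^{1/p}.$$

*Proof.* Fix a smooth function $\varphi$ supported in $[0,1]$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/3,2/3]$. Put $\beta=L/(2\|\varphi^{(k)}\|_\infty)$, and choose $\eta>0$ such that
$$(2k+1)\eta\le1/3,\qquad \beta\,((2k+1)\eta)^{-k}\ge2L/k!. \tag{7}$$
Let $U_i=[\frac13+2i\eta,\ \frac13+(2i+1)\eta]$ for $0\le i\le k$, and let $\chi=\mathbf I_{U_{k-1}}$.

Form a tree of intervals with root $[0,1]$. The children of $Q$ are the images of $U_0,\dots,U_k$ under the increasing affine map from $[0,1]$ onto $Q$. Let $\varphi_Q$ and $\chi_Q$ be the corresponding transplants of $\varphi$ and $\chi$. Put $A_j=\beta\eta^{jk}$, and let $J\asymp\log n$ be the number of $j\ge0$ with $A_j\ge\psi$.

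Give each interval $Q$ of depth less than $J$ an independent pointer $i_Q$, uniform on $\{0,\dots,k\}$. Let $b_Q=1$ if $i_Q=k-1$, and $b_Q=0$ otherwise. Define
$$f(y)=\frac{Ly^k}{2\,k!}+\sum_{j=0}^{J-1}\ \sum_{Q\text{ of depth }j}b_QA_j\varphi_Q(y).$$
The functions $\varphi_Q^{(k)}$ are nonzero on disjoint sets, and each term of the double sum has $k$th derivative at most $L/2$ in absolute value. Thus $0\le f^{(k)}\le L$ for every choice of the $b_Q$, and $f\in\mathcal F$.

Following the pointers from the root gives intervals $Q_0\supset\dots\supset Q_J$. Let $x$ be the midpoint of $Q_J$. For $0\le j<J$, put
$$g_j=f+A_j(\chi_{Q_j}-b_{Q_j}\varphi_{Q_j}),\qquad \pi_j=\psi^p/(2A_j^p).$$
The difference $g_j-f$ is at most $A_j$ in absolute value and vanishes outside $Q_j\setminus Q_{j+1}$. These sets are disjoint, and $\sum_j\pi_j\le1$. Hence (5) holds, after relabeling, for every choice of the pointers.

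Fix $j$, and condition on $Q_j=Q$ and on all pointers except $i_Q$. The function $g_j$ is then fixed. When $i_Q=i$, the point $x$ equals some $z'_i$ in the $i$th child of $Q$, and $f(x)=g_j(z'_i)$.

In the divided difference at $z'_0,\dots,z'_k$, all coefficients have absolute values between $((2k+1)\eta^{j+1})^{-k}$ and $\eta^{-(j+1)k}$, and the coefficient at $z'_{k-1}$ is negative. The $k$th derivative of $g_j-A_j\chi_Q$ is at most $L$. By (7),
$$g_j[z'_0,\dots,z'_k]\le-L/k!.$$
Consequently, every $k$-monotone $u$ satisfies
$$\max_i|u(z'_i)-g_j(z'_i)|\ge\delta A_j,\qquad \delta=\frac{L\eta^k}{\beta\,(k+1)!}.$$

Apply this to $u=T(g_j+Z)$, which does not depend on $i_Q$. Let $\omega_j$ be the probability, given all pointers, that $|T(g_j+Z)(x)-f(x)|\ge\delta A_j$. We have shown that $\mathbb E\omega_j\ge1/(k+1)$. Some choice of pointers therefore has $\sum_j\omega_j\ge J/(k+1)$. For this choice, Lemma 4.1 gives a first stage with
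$$\mathbb E|T\hat g(x)-f(x)|^p\ge\sum_j\frac{\pi_j}2(\delta A_j)^p\omega_j\ge\frac{\delta^p\psi^pJ}{4(k+1)}.\qquad\square$$

The second construction uses a single amplitude. Its counting over dyadic distances is in the spirit of the spanner lower bounds for monotonicity reconstruction [3, 4].

**Theorem 4.5.** *Let $J_n=\log n$ if $k=1$, and $J_n=\log\log n$ if $k\ge2$. For every correction $T$, there are $\hat g\in\mathcal E_p$, $f\in\mathcal F$, and $x\in[0,1]$ such that*
$$\mathbb P\big(|T\hat g(x)-f(x)|\ge c\psi J_n^{1/p}\big)\ge\frac1{2k+4}.$$

*Proof.* We define points $\ell_0<\dots<\ell_M=1/4$ and functions $\phi_1,\dots,\phi_M$.

**Case 1:** $k=1$. Let $M$ be the largest power of two not exceeding $\psi^{-1/2}$, and let $\ell_a=a/(4M)$. Let $\phi_a$ equal $1$ on $[0,\ell_{a-1}]$, vanish on $[\ell_a,1]$, and be linear in between.

**Case 2:** $k\ge2$. Let $M$ be the largest power of two with $2^{kM}\le\psi^{-1/2}$. Put $\ell_a=2^{a-M-2}$ and $\phi_a(x)=(1-x/\ell_a)_+^k$.

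In both cases, write $M=2^{J+1}$, so that $J\asymp J_n$. Set
$$A=\psi\big(J/(4k+2)\big)^{1/p},\qquad f_a=(-1)^kA\phi_a.$$
Since $0\le f_a^{(k)}\le CA\psi^{-1/2}\to0$, we have $f_a\in\mathcal F$.

For $1\le a\le M/2$ and $1\le j\le J$, let $b=a+2^{j-1}$ and $a'=a+2^j$. Define $g_{a,j}$ to equal $f_a$ on $[0,\ell_b]$ and $f_{a'}$ on $(\ell_b,1]$. We claim that, pointwise,
$$\sum_j|g_{a,j}-f_a|^p\le A^p\quad(a\text{ fixed}),\qquad \sum_j|g_{a'-2^j,j}-f_{a'}|^p\le(2k+1)A^p\quad(a'\text{ fixed}), \tag{8}$$
where the sums run over admissible $j$.

Every difference is at most $A$ in absolute value. In the first sum, the differences vanish outside the disjoint intervals $(\ell_b,\ell_{a'}]$. In the second sum, they vanish to the right of $\ell_b$, and the intervals $(\ell_a,\ell_b]$ are disjoint. It remains to consider the terms with $x\le\ell_a$. In Case 1, at most one of them is nonzero. In Case 2, the differences are bounded by $Akx/\ell_a$, and these bounds sum to at most $2kA$. This proves (8).

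Now use (6) with $z_0=\ell_a$ and $z_1=\ell_{a'-1}$. We have $f_a(z_i)=0$ for $i\ne1$, whereas $(-1)^kf_{a'}(z_1)\ge2^{-k}A$. Put $\delta=2^{-k}/(C_5+1)$. For $u=T(g_{a,j}+Z)$, at least one of the $k+1$ events
$$|u(z_i)-f_a(z_i)|\ge\delta A\quad(i\ne1),\qquad |u(z_1)-f_{a'}(z_1)|\ge\delta A$$
must occur. Summed over all $(a,j)$, their probabilities total at least $JM/2$.

Group the events of the first kind by $(a,i)$ and those of the second kind by $a'$. There are at most $(k+2)M/2$ groups, so the probabilities in some group sum to at least $J/(k+2)$. Within that group, the true function and the evaluation point are fixed, and each $j$ occurs at most once. By (8), Lemma 4.1 applies with $\pi_j=1/J$. The resulting first stage gives an error of at least $\delta A$ with probability at least $1/(2k+4)$. $\square$

**Remark 4.1.** Light tails do not remove the loss. Take $A=\psi\sqrt{\log J}$ in the last proof. Since $(\log J)^{m/2}/J\le m^{m/2}$, the first stage constructed there satisfies $\|\hat g(x)-f(x)\|_m\le C\sqrt m\,\psi$ for all $m\ge1$, all $x$, and all $f\in H_L^r$. Yet the correction loses the unbounded factor $c\sqrt{\log J_n}$ with probability at least $1/(2k+4)$.

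### 4.3. Optimal convergence rate

Combining Theorems 4.1–4.5 gives the main result.

**Theorem 4.6.** *Fix $k\in\mathbb N$, $r\in(k-1,k]$, and $1\le s\le p<\infty$. Under (A.1)–(A.4),*
$$\inf_TR_n(T)\asymp n^{-\frac r{2r+1}}\times\begin{cases}(\log n)^{1/p},&\text{if }k=1\text{ or }s=p,\\[2pt](\log\log n)^{1/p},&\text{if }k\ge2\text{ and }s<p,\end{cases}$$
*where the infimum is over all corrections. In every case, $R_n(\Pi)\asymp n^{-\frac r{2r+1}}(\log n)^{1/p}$.*

## 5. Conclusions

A pointwise moment bound on an otherwise arbitrary first stage cannot be passed to a $k$-monotone correction, uniformly in the point, without loss. We have determined the order of this loss. The spline projection is optimal when $k=1$ or $s=p$. In the remaining cases, filtering before projection replaces the logarithm by an iterated logarithm, which is best possible. The exact loss for sub-Gaussian first stages is not determined here.

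## 6. Appendix: Proofs of the kernel bound and the local error property

### 6.1. Overview of the proofs

Section 6.2 derives Lemma 2.1 from the bound on the inverse Gram matrix. Section 6.3 shows that the error of a filter on an interval is governed by a small family of cells. For the sets built from the true function, this family has expected size $O(\log\log n)$ and is independent of the data. Section 6.4 shows that, with high probability, the first stage produces the same sets near the interval. The dyadic filter $g^\circ$ controls large errors.

### 6.2. Proof of Lemma 2.1

We have $0\le\Gamma_{ab}\le C\min(\kappa_a,\kappa_b)$, and $\Gamma_{ab}=0$ for $|a-b|\ge k$. By fact (ii), the band matrix $D^{-1}\Gamma$ and its inverse have bounded $\ell_\infty$-norms. Demko's theorem [7] states that the inverse of such a matrix decays geometrically away from the diagonal, with constants depending only on the bandwidth and the two norm bounds. By the symmetry of $\Gamma$, there is therefore $\rho_0\in(0,1)$ with
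$$|(\Gamma^{-1})_{ab}|\le C\rho_0^{|a-b|}/\max(\kappa_a,\kappa_b). \tag{9}$$

Index the B-splines so that those not vanishing on $E_l$ have indices $l,\dots,l+k-1$. Assume $l\le l'$, and let $E_\nu$ be the longest of $E_l,\dots,E_{l'}$. For $a\in[l,l+k-1]$ and $b\in[l',l'+k-1]$, we claim that
$$|(\Gamma^{-1})_{ab}|\le C\rho_0^{|a-b|}/|E_\nu|. \tag{10}$$
If $a\ge\nu$ or $b\le\nu$, one of the two supports contains $E_\nu$, and (9) suffices.

Otherwise $a<\nu<b$. Let $Y$ be the diagonal matrix with entries $Y_i=1$ for $i>\nu$ and $Y_i=0$ for $i\le\nu$. The identity $\Gamma^{-1}Y-Y\Gamma^{-1}=\Gamma^{-1}(Y\Gamma-\Gamma Y)\Gamma^{-1}$ gives
$$(\Gamma^{-1})_{ab}=\sum_{i,j}(\Gamma^{-1})_{ai}(Y_i-Y_j)\Gamma_{ij}(\Gamma^{-1})_{jb}.$$
There are at most $2k^2$ nonzero terms. In each, $|i-j|<k$ and $\nu<\max(i,j)\le\nu+k-1$, so $\max(\kappa_i,\kappa_j)\ge|E_\nu|$. By (9), each term is bounded by
$$C\rho_0^{b-a}\frac{\min(\kappa_i,\kappa_j)}{\kappa_i\kappa_j}\le\frac{C\rho_0^{b-a}}{|E_\nu|}.$$
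This proves (10). The B-splines form a nonnegative partition of unity, and $|E_{l,l'}|\le(l'-l+1)|E_\nu|$. The lemma follows for any fixed $\rho\in(\rho_0,1)$. $\square$

### 6.3. Error of a filter

Consider nested sets $X_0\supset\dots\supset X_h$, with $h$ arbitrary, and an interval $I=[a,b]$. Let $\mathcal W(I)$ consist of:

- the cells of level $h$ that meet $I$;
- for each $1\le i\le h$, the cells of level $i-1$ contained in $W_i(a)$ or $W_i(b)$.

Let $d_0$ be the largest deviation of a cell of level $0$. Let $e_W$ be the maximum of $|g-f|$ over the $k+1$ nodes of $W$.

**Lemma 6.1.** *For $f\in\mathcal F$, the filter $\Phi g$ of $g$ along these sets satisfies*
$$\|\Phi g-f\|_I\le C\Big(d(I)+d_0+\max_{W\in\mathcal W(I)}e_W\Big).$$

*Proof.* We have $\|\mathcal L_W(g-f)\|_W+|\Delta_W(g-f)|\le Ce_W$. By the choice of $C_1$, the distance from $f(y)$ to the band of $W$ is at most $Ce_W$. By Lemma 3.1(1), every point of the band is within $C(d(W)+e_W)$ of $f(y)$. Thus, if clipping to this band sends $v$ to $v'$, then
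$$|v'-f(y)|\le C(d(W)+e_W),\qquad |v'-f(y)|\le\max\{|v-f(y)|,\ Ce_W\}. \tag{11}$$

Fix $y\in I$. Let $i$ be the largest level with $W_i(y)\subset I$, or $i=0$ if there is none. Then $d(W_i(y))\le d(I)+d_0$. For $j>i$, the cell $W_j(y)$ meets $I$ without being contained in it, so it contains $a$ or $b$. Hence $W_i(y),\dots,W_h(y)$ all belong to $\mathcal W(I)$. Apply the first bound in (11) at level $i$ and the second at every later level. $\square$

Suppose that the sets are independent of the data and that $d_0\le C\psi$. Conditioning on the sets, Lemma 6.1, Markov's inequality, and a union bound give
$$\mathbb P(\|\Phi\hat g-f\|_I>\tau)\le C\,\mathbb E\big(\#\mathcal W(I)\big)(\psi/\tau)^p,\qquad \tau\ge C_6(d(I)+\psi). \tag{12}$$
For the dyadic grids, $\#\mathcal W(I)\le4\lambda+1$ and $d_0\le Ln^{-r}\le L\psi$. In the same range of $\tau$, we therefore have
$$\mathbb P(\|g^\circ-f\|_I>\tau)\le C\lambda(\psi/\tau)^p. \tag{13}$$

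### 6.4. Proof of Theorem 3.1

Take $C_2=2C_6$, and write $I=[a,b]$ and $A=\psi\lambda^\alpha$. We may assume $\tau\ge\bar\psi$.

**Case 1:** $\tau\ge2A$. We have $|\tilde g-g^\circ|\le A\le\tau/2$ and $\lambda\le(\tau/\psi)^{p-s'}$. Hence (13) bounds the required probability by $C\lambda(\psi/\tau)^p\le C(\psi/\tau)^{s'}$.

**Case 2:** $\tau<2A$. Now $A\ge C_6(d(I)+\psi)$, so (13) gives
$$\mathbb P(\|g^\circ-f\|_I>A)\le C\lambda^{1-\alpha p}=C\lambda^{-\alpha s'}\le C(\psi/\tau)^{s'}.$$
Outside this event, the clipping interval in Step 5 contains $f(y)$ for every $y\in I$, so $|\tilde g-f|\le|g^\sharp-f|$ on $I$. It suffices to bound the error of $g^\sharp$.

Run Steps 2–4 on $f$, with the same seed, to obtain sets $X_i(f)$. Let $g^\flat$ be the filter of $\hat g$ along these sets, which are independent of the data.

*Error of $g^\flat$.* A leaf $Q$ of the tree of $f$ has either $|Q|\le1/n$ or $d(Q)\le CN\psi$. Its two end pieces have length at most $1/n$, and Lemma 3.1(3) applies to its other pieces. Hence $d_0\le C\psi$.

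For dyadic $Q\subset I$, we have $\Delta_Qf\le Cd(I)\le CA<N\psi$, so $Q$ is not bisected. The parent of a leaf meeting $I$ must therefore contain $a$ or $b$. There are at most four such parents at each depth. Thus at most $8\lambda$ leaves meet $I$, and $I$ contains at most $8\lambda(N'+1)$ points of $X_0(f)$. Since $2^h\ge N'\lambda$, the expected number of cells of level $h$ meeting $I$ is bounded.

Given $X_{i-1}(f)$, its interior points belong to $X_i(f)$ independently with probability $1/2$. Consequently, each of $W_i(a)$ and $W_i(b)$ contains at most three cells of level $i-1$ on average. It follows that $\mathbb E\,\#\mathcal W(I)\le6h+C\le C\log\lambda$. By (12),
$$\mathbb P(\|g^\flat-f\|_I>\tau)\le C(\bar\psi/\tau)^p\le C(\bar\psi/\tau)^{s'}. \tag{14}$$

*Agreement of $g^\sharp$ and $g^\flat$.* Let $a^-$ be the largest point of $X_h(f)$ below $a$, with $a^-=0$ if $a=0$. Let $b^+$ be its smallest point above $b$, with $b^+=1$ if $b=1$. Let $\mathcal Q$ be the set of intervals of the tree of $f$ that meet $[a^-,b^+]$.

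Given the thresholds, each of $[a^-,a)$ and $(b,b^+]$ contains on average at most $2^h\le2N'\lambda$ points of $X_0(f)$. Every leaf has $N'$ pieces, and at most $8\lambda$ leaves meet $I$. Hence the expected number of leaves meeting $[a^-,b^+]$ is $O(\lambda)$. Counting their ancestors gives $\mathbb E\,\#\mathcal Q\le C\lambda^2$.

Let $\mathcal D_Q$ be the event that $A_Q$ lies in the closed interval with endpoints $\Delta_Qf$ and $\Delta_Q\hat g$. By (1),
$$\mathbb P(\mathcal D_Q)\le\frac{\mathbb E|\Delta_Q(\hat g-f)|}{N\psi}\le\frac CN.$$

An interval $Q$ belongs to $\mathcal Q$ exactly when it is in the tree of $f$ and no point of $X_h(f)$ lies strictly between $Q$ and $I$. The latter condition is vacuous if $Q$ meets $I$. Changing $A_Q$ affects neither the presence of $Q$ in the tree nor the points of $X_h(f)$ outside the interior of $Q$. Thus $\{Q\in\mathcal Q\}$ is determined by the heights and the other thresholds, and is independent of $\mathcal D_Q$. Therefore
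$$\mathbb P(\mathcal D_Q\text{ occurs for some }Q\in\mathcal Q)\le\frac{C\lambda^2}N\le C\lambda^{-\alpha p}\le C(\psi/\tau)^{s'}. \tag{15}$$

Outside the event in (15), induction on the depth shows that the trees of $f$ and $\hat g$ have the same intervals, and the same leaves, meeting $[a^-,b^+]$. Hence $X_i(f)$ and $X_i(\hat g)$ agree on $[a^-,b^+]$ for every $i$. Both endpoints belong to all these sets, so the cells containing any $y\in I$ agree as well. Thus $g^\sharp=g^\flat$ on $I$, and (14)–(15) complete the proof. $\square$
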